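# A Non-Interior Continuation Algorithm for the $P_0$-LCP with an Iteration Bound Linear in the Length of the Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an algorithm that follows the regularized smoothing trajectory of Huang and Sun for the linear complementarity problem (LCP). For every $P_0$ matrix, starting point and regularization exponent $p>0$, the smoothing parameter reaches $\varepsilon$ within $1+104\,\ell(\varepsilon)$ iterations, where $\ell(\varepsilon)$ is the length of the trajectory in logarithmic coordinates. No condition number, handicap or regularity assumption is involved. In exact real arithmetic, an iteration costs at most two matrix inversions and polynomially many matrix–vector products, counted in the dimension $n$ and the logarithms of $1/\varepsilon$ and of the data norms.

Consequently, the smoothing parameter converges globally R-linearly, at a rate per iteration that depends only on $n$ and $p$. The constant is exponential in $n$, as the length can be. The parameter also converges with any prescribed Q-order, with bounded work per iteration along each run. If the trajectory is bounded, the iterates converge to a solution with the same order.

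**Keywords** Linear complementarity problem, $P_0$ matrix, non-interior continuation, iteration complexity, global linear convergence.

**Mathematics Subject Classification:** 90C33, 65K10

## 1 Introduction

For $M\in\Re^{n\times n}$ and $q\in\Re^n$, the problem LCP$(M,q)$ asks for $(x,s)$ with
$$x\ge0,\qquad s=Mx+q\ge0,\qquad x^Ts=0 .$$
Its solution set is written $\mathcal S$. **We assume throughout that $M$ is a $P_0$ matrix**: every $v\ne0$ has an index $i$ with $v_i\neq0$ and $v_i(Mv)_i\ge0$. Equivalently, all principal minors of $M$ are nonnegative. The subclass $P_*(\kappa)$ is defined by
$$v^TMv+4\kappa\sum_i\max\{v_i(Mv)_i,0\}\ge0\qquad\text{for all }v,$$
and the least such $\kappa$ is the *handicap* [11].

Huang and Sun [9] analysed a non-interior continuation algorithm with smoothing parameter $\mu$ and regularization term $\mu^px$. Their results concern three kinds of convergence.

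*Global convergence.* Following Zhao and Li [19], they proved convergence under a condition that allows $\mathcal S$ to be unbounded. Some hypothesis is to be expected here, since the $P_0$-LCP is NP-complete [11].

*Global linear convergence.* The classical theory assumes uniformly bounded inverse Jacobians [2]. Theorem 5.2 of [9] assumes instead that the Newton directions are $O(\mu)$, and its rate depends on the implied constant. The explicit bounds known to us for continuation methods require convex structure [4] or involve a matrix parameter. Examples are a condition number of a $P$ matrix [3], the handicap [11], and the optimized handicap [6]. Ma, Végh and Vladu [12] recently reduced the dependence on the handicap to $\sqrt{1+\kappa}$. None of these bounds covers general $P_0$ matrices, whose handicap can be infinite.

*Local convergence.* In [8, 9], fast convergence needs either nonsingularity, or strict complementarity together with a monotone or $P_*$ matrix. High-order interior methods avoid both assumptions for $P_*$ matrices [18]. The rate theorems of [9] concern $p\ge3$, and the case $p<3$ is left open there. Yet the example in [9] with an unbounded solution set is given for $p\le1$.

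We follow the same trajectories with a different algorithm. Let $\Lambda$ be the sum of data norms in (2.4) and $\ell(\varepsilon)$ the length in (2.9). The following statements hold for every $P_0$ matrix, every $q$, every starting point and every $p>0$.

- **Iteration bound (Theorem 4.1).** At most $1+104\,\ell(\varepsilon)$ iterations give $\mu_k\le\varepsilon$. Each takes $O(n^5\log^2(\Lambda/\varepsilon))$ real operations. This is the main result.
- **Global linear rate (Theorem 5.2).** We have $\mu_k\le\Lambda\exp(-k/C_{n,p})$, where $C_{n,p}$ depends only on $n$ and $p$. For integer $p$ it is $O(p^2n^32^n)$. The factor $2^n$ in the underlying length estimate is necessary (Proposition 5.3).
- **Local rate (Theorem 5.5).** For any prescribed $\omega>1$, eventually $\mu_{k+1}=\mu_k^\omega$, and the work per iteration is bounded along the run.

These statements do not even require solvability. To obtain a *solution* we need the trajectory to be bounded. This follows from the condition of [9] (Theorem 4.3). For $P_*$ matrices and $p\le1$ it follows from $\mathcal S\neq\emptyset$ (Theorem 6.1).

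The main tool is Rump's bound on cycle products [16]. Ma, Végh and Vladu [12] introduced the resulting weighted norm into path following, and we use the same kind of weights. Their weights are bounded in terms of the handicap, and no such bound exists for $P_0$ matrices. Our new ingredient is a retraction onto a trust region, applied after each chord step. It makes the radius of convergence an absolute constant, and the weights affect the cost only through their logarithms. Measuring complexity by the length of a path goes back to work such as [15, 17], in convex or condition-number metrics.

Section 2 describes the trajectory and Section 3 the algorithm. Section 4 proves the iteration bound. Sections 5 and 6 treat the rates for $P_0$ and $P_*$ matrices, and Section 7 discusses the limits of the results.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $e$ for the vector of ones. Quotients, minima and logarithms of vectors are componentwise. For positive vectors, $\rho(u,v):=\|\log u-\log v\|_1$. Operations are exact, and comparisons, $\exp$ and $\log$ have unit cost.

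## 2 The Smoothing Trajectory and Its Properties

Fix $p>0$ and $d,x^0\in\Re^n$. As in [9], let $\Phi(\mu,x,s)$ have components $\phi(\mu,x_i,s_i)$, where
$$\phi(\mu,a,b):=a+b+\mu^pa-\sqrt{(a-b-\mu^pa)^2+4\mu^2}.$$
Put $s^0:=Mx^0+q$, $\;r:=\Phi(1,x^0,s^0)-d$ and $c(\mu):=(\mu d+\mu^2r)/2$. The *trajectory* is defined by
$$s=Mx+q,\qquad \Phi(\mu,x,s)=2c(\mu),\qquad 0<\mu\le1. \tag{2.1}$$
For $r=0$ it is the trajectory of [9]. The term $\mu^2r$ allows $d$ and $x^0$ to be chosen independently.

The equation $\phi(\mu,a,b)=2c$ holds exactly when $a>c$ and $(a-c)(b+\mu^pa-c)=\mu^2$. With $y:=x-c(\mu)$, system (2.1) therefore reads $y>0$, $H(\mu,y)=0$, where
$$H(\mu,y):=(M+\mu^pI)y+q+g(\mu)-\mu^2/y,\qquad g(\mu):=\big(M+(\mu^p-1)I\big)c(\mu). \tag{2.2}$$
For $u,v>0$,
$$H(\mu,u)-H(\mu,v)=\big(M+D(\mu,u,v)\big)(u-v),\qquad D(\mu,u,v):=\operatorname{diag}\Big\{\mu^p+\frac{\mu^2}{u_iv_i}\Big\}. \tag{2.3}$$
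We fix the constants $\delta:=1/100$ and $\bar p:=\max\{p,2\}$, and put
$$\Lambda:=10+n+\|M\|+\|q\|+\|d\|+\|r\|,\qquad B(\mu):=(\Lambda\mu^{-\bar p})^n. \tag{2.4}$$
We write $B$ for $B(\mu)$ when $\mu$ is clear. Note that $B\ge\Lambda/\mu^2$ and $\Lambda\ge3\sqrt n$.

**Lemma 2.1** *Let $0<\mu\le1$, and let $D$ be diagonal with all $D_{ii}\ge\mu^p$. Then $M+D$ is nonsingular, $\|(M+D)^{-1}D\|\le B$ and $\|(M+D)^{-1}\|\le B$.*

**Proof.** Expansion in principal minors gives $\det(I+D^{-1}M)\ge1$. The singular values of $I+D^{-1}M$ are at most $\Lambda\mu^{-p}$. Hence its inverse, $(M+D)^{-1}D$, has norm at most $(\Lambda\mu^{-p})^{n-1}$. Finally, $\|D^{-1}\|\le\mu^{-p}$. □

**Proposition 2.2** *For each $\mu\in(0,1]$, the map $H(\mu,\cdot)$ has exactly one positive zero $y(\mu)$. It is real analytic in $\mu$ and satisfies*
$$\|y-y(\mu)\|\le B\|H(\mu,y)\|\qquad\text{for all } y>0, \tag{2.5}$$
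$$B^{-4}\le y_i(\mu)\le B^3,\qquad \mu\,\|y'(\mu)/y(\mu)\|_1\le\bar pB^{10}. \tag{2.6}$$

**Proof.** By (2.3) and Lemma 2.1, any positive zero satisfies (2.5), so it is unique. Next,
$$\|H(\mu,e)\|\le(\|M\|+1)(n+\|q\|+\|d\|+\|r\|)\le\Lambda^2/4 ,$$
and the same bound holds for $\|q\|+\|g(\mu)\|$. Taking $y=e$ in (2.5) gives $\|y(\mu)\|\le B^3/2$. Then (2.2) gives $\|\mu^2/y(\mu)\|\le\Lambda B^3$, so $y_i(\mu)\ge B^{-4}$.

These bounds show that the set of $\mu$ admitting a positive zero is closed in $(0,1]$. It is open by Lemma 2.1 and the implicit function theorem, which also gives analyticity. It contains $1$, with $y(1)=x^0-c(1)$. So it is all of $(0,1]$.

Since $\mu\|g'\|\le\bar pB^2$, we have on the trajectory
$$\mu\|\partial_\mu H\|=\|p\mu^py+\mu g'-2\mu^2/y\|\le3\bar pB^4 .$$
Thus $\mu\|y'\|\le3\bar pB^5$, and $\mu\|y'/y\|_1\le3\sqrt n\,\bar pB^9\le\bar pB^{10}$. □

Write $x(\mu):=y(\mu)+c(\mu)$. We say that the trajectory is *bounded* if $x(\cdot)$ is bounded on $(0,1]$.

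A vector $y>0$ is called *accurate at $\mu$* if $\|H(\mu,y)\|\le B(\mu)^{-10}$. This can be checked directly. By (2.5) and (2.6), it implies
$$\|y-y(\mu)\|\le B^{-9},\qquad \rho(y,y(\mu))\le2\sqrt nB^{-5}\le B^{-4}\le\delta\mu/100. \tag{2.7}$$

The next proposition is Rump's cycle inequality [16, Theorem 5.5] in the form used in [12], with $6$ in place of $3+2\sqrt2$. We reproduce Rump's argument for completeness.

**Proposition 2.3** *Let $D$ be as in Lemma 2.1 and $K:=(M+D)^{-1}D$. In $O(n^3)$ operations one can compute $t\in\Re^n$ with*
$$1\le t_i\le B^n,\qquad |K_{ij}|\,t_j\le6\,t_i\quad\text{for all }i,j. \tag{2.8}$$

**Proof.** Let $v\ne0$ and $w:=Kv$, so that $Mw=D(v-w)$. The $P_0$ property gives an index with $w_i\ne0$ and $w_iv_i\ge w_i^2$. Hence:

(∗) every $v\ne0$ has an index $i$ with $v_i\ne0$ and $|(Kv)_i|\le|v_i|$.

Give the arc $(i,j)$ the weight $|K_{ij}|$. Let $\zeta$ be the largest geometric mean of the weights on a cycle, loops included. For positive $\gamma\ge\zeta$, let $t_i(\gamma)$ be the largest product of the numbers $|K_{jl}|/\gamma$ along a walk starting at $i$, where the empty walk has product $1$. The maximum is attained by a walk with fewer than $n$ arcs, and $|K_{ij}|t_j(\gamma)\le\gamma t_i(\gamma)$.

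We claim that $\zeta\le6$. Assume $\zeta>0$, and put $T:=\operatorname{diag}\,t(\zeta)$ and $A:=T^{-1}KT/\zeta$. All entries of $A$ have modulus at most $1$. Those on an extremal cycle have modulus $1$. Label this cycle $1\to2\to\dots\to m\to1$.

Put $v_j=\pm3^{-j}$ for $j\le m$, and $v_j=0$ otherwise. Choose the signs successively so that $A_{i,i+1}v_{i+1}$ and $\sum_{j\le i}A_{ij}v_j$ do not have opposite signs. For $i<m$,
$$|(Av)_i|\ge3^{-i-1}-\sum_{j\ge i+2}3^{-j}=|v_i|/6 .$$
Also $|(Av)_m|\ge1/3-1/6\ge|v_m|/6$. Applying (∗) to $Tv$ proves the claim.

Take $t:=t(6)$. It is obtained from $t=e$ by $n-1$ rounds of $t_i\leftarrow\max\{1,\max_j|K_{ij}|t_j/6\}$. Lemma 2.1 gives $t_i\le B^n$. □

The *length* of the trajectory down to $\varepsilon\in(0,1]$ is
$$\ell(\varepsilon):=n\bar p\log\frac1\varepsilon+\int_\varepsilon^1\sum_{i=1}^n\frac{|y_i'(\mu)|}{y_i(\mu)}\,d\mu. \tag{2.9}$$
This is the $\ell_1$ length of the curve $(n\bar p\log\mu,\ \log y(\mu))$.

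## 3 The Algorithm

A *center* is a pair $(\hat\mu,\hat y)$ with $0<\hat\mu\le1$ and $\hat y>0$. For a center we compute, once, the Jacobian inverse $(M+\hat D)^{-1}$, where $\hat D:=D(\hat\mu,\hat y,\hat y)$. We also compute the weights $t$ of Proposition 2.3 for $K=(M+\hat D)^{-1}\hat D$. For $0<\eta\le\delta$ define
$$\|v\|_t:=\max_i\frac{|v_i|}{t_i},\qquad U(\hat y,\eta):=\Big\{y:\ \sum_i\frac{|y_i-\hat y_i|}{\hat y_i}\le\eta\Big\}\subset\Re^n_{++}.$$
Since $\sum_i|\exp(w_i)-1|\le\exp(\|w\|_1)-1$,
$$\rho(y,\hat y)\le\log(1+\eta)\quad\Longrightarrow\quad y\in U(\hat y,\eta). \tag{3.1}$$
The retraction $\Pi$ onto $U(\hat y,\eta)$ is given by
$$\Pi(v)_i:=\hat y_i+\operatorname{sgn}(v_i-\hat y_i)\max\{|v_i-\hat y_i|-\tau t_i,\ 0\},$$
where $\tau\ge0$ is the least number for which this vector lies in $U(\hat y,\eta)$. It can be found by sorting.

**Procedure 3.1** $\mathrm{Solve}(\mu,\eta)$. *Starting from $y=\hat y$, repeat the sweep*
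$$y\leftarrow\Pi\big(y-(M+\hat D)^{-1}H(\mu,y)\big).$$
*Return $y$ as soon as it is accurate at $\mu$. Report failure if this has not happened after*
$$m(\mu,\eta):=\Big\lceil\frac{(n+23)\log B(\mu)}{\log(1/(48\eta))}\Big\rceil$$
*sweeps.*

A sweep takes $O(n^2)$ operations. The following lemma is the central estimate. Its hypothesis bounds only the relative distance to the trajectory, and the Newton direction at the center may be arbitrarily long.

**Lemma 3.2** *Let $0<\eta\le\delta$ and $(1-\eta/(n\bar p))\hat\mu\le\mu\le\hat\mu$. If $y(\mu)\in U(\hat y,\eta)$, then $\mathrm{Solve}(\mu,\eta)$ succeeds.*

**Proof.** Write $y^*:=y(\mu)$ and $U:=U(\hat y,\eta)$.

*The retraction.* For any $v$, the threshold $\tau_0:=\|v-y^*\|_t$ satisfies $|v_i-\hat y_i|-\tau_0t_i\le|y_i^*-\hat y_i|$. It therefore produces a point of $U$, and so $\tau\le\tau_0$. Since $\|\Pi(v)-v\|_t\le\tau$,
$$\|\Pi(v)-y^*\|_t\le2\|v-y^*\|_t. \tag{3.2}$$

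*The chord step.* Let $y\in U$ and $v:=y-(M+\hat D)^{-1}H(\mu,y)$. By (2.3),
$$v-y^*=K\Delta(y-y^*),\qquad\Delta:=I-\hat D^{-1}D(\mu,y,y^*).$$
Put $\lambda:=\mu/\hat\mu$, $\;a:=y/\hat y-e$ and $b:=y^*/\hat y-e$. Then $\Delta_{ii}$ is a convex combination of
$$1-\lambda^p\qquad\text{and}\qquad\frac{a_i+b_i+a_ib_i+1-\lambda^2}{(1+a_i)(1+b_i)}.$$
Both $1-\lambda^p$ and $1-\lambda^2$ lie in $[0,\eta/n]$, and $\|a\|_1,\|b\|_1\le\eta$. Hence
$$\sum_i|\Delta_{ii}|\le\frac{3\eta+\eta^2}{(1-\eta)^2}\le4\eta .$$
By (2.8), $\|v-y^*\|_t\le24\eta\|y-y^*\|_t$. Together with (3.2), this shows that a sweep multiplies $\|y-y^*\|_t$ by at most $48\eta<1/2$.

*The number of sweeps.* Let $B=B(\mu)\ge B(\hat\mu)$. Initially $\|\hat y-y^*\|_t\le\max_iy_i^*\le B^3$. After $j$ sweeps, (2.8) therefore gives $\|y-y^*\|\le B^{n+4}(48\eta)^j$. On $U$ we have $y\ge y^*/2$, so
$$\|M+D(\mu,y,y^*)\|\le\Lambda+2B^8\le B^9 .$$
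Thus $\|H(\mu,y)\|\le B^{n+13}(48\eta)^j$, which is at most $B^{-10}$ for $j=m(\mu,\eta)$. □

**Algorithm 3.3**

**Step 0 (Initialization)** Choose $p>0$, $\omega>1$ and $d,x^0\in\Re^n$. Set $\theta:=\delta/(n\bar p)$, $\mu_0:=1$, $y^0:=x^0-c(1)$ and $k:=0$.

**Step 1 (Predictor)** If $k=0$, go to Step 2. Otherwise use the center
$$\hat\mu:=\min\{\mu_k^\omega,\mu_k/2\},\qquad\hat y_i:=y_i^k\Big(\frac{y_i^k}{y_i^{k-1}}\Big)^{\sigma},\qquad\sigma:=\frac{\log(\mu_k/\hat\mu)}{\log(\mu_{k-1}/\mu_k)}.$$
For $j=0,1,\dots,\lfloor\log_2\log_2(1/\hat\mu)\rfloor$, run $\mathrm{Solve}(\hat\mu,\eta_j)$ with $\eta_j:=\delta\hat\mu^{2^{-j}}$. At the first success, with output $y$, accept $(\hat\mu,y)$ and go to Step 3. If all runs fail, go to Step 2.

**Step 2 (Corrector with line search)** Use the center $(\mu_k,y^k)$, and put $\mu^-:=(1-\theta)\mu_k$. If $\mathrm{Solve}(\mu^-,\delta)$ returns $y$, accept $(\mu^-,y)$ and go to Step 3. Otherwise set $(\mu^+,y^+):=(\mu_k,y^k)$. While
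$$\mu^+-\mu^->\mu^-B(\mu^-)^{-14}/\bar p ,$$
run $\mathrm{Solve}(\mu,\delta)$ at $\mu:=(\mu^-+\mu^+)/2$. If it returns $y$, set $(\mu^+,y^+):=(\mu,y)$. If it fails, set $\mu^-:=\mu$. When the loop ends, accept $(\mu^+,y^+)$.

**Step 3 (Update)** Let $(\mu_{k+1},y^{k+1})$ be the accepted pair. Set $x^{k+1}:=y^{k+1}+c(\mu_{k+1})$ and $s^{k+1}:=Mx^{k+1}+q$. Increase $k$ by one and return to Step 1.

Neither $x^k$ nor $s^k$ has to be nonnegative. We write $z^k:=(\mu_k,x^k,s^k)$.

**Lemma 3.4** *The algorithm is well defined, and each $y^k$ is accurate at $\mu_k$. Every iteration satisfies one of the following:*

*(a) $0<\mu_{k+1}\le(1-\theta)\mu_k$;*

*(b) $(1-\theta)\mu_k<\mu_{k+1}<\mu_k$ and $\rho(y(\mu_{k+1}),y(\mu_k))\ge0.97\,\delta$.*

*Iteration $k$ uses at most two centers and $O(n\log^2B(\mu_k))$ sweeps. The implied constant depends only on $\omega$.*

**Proof.** We have $y^0=y(1)$, and only accurate vectors are accepted. A successful predictor gives (a), as does success at the first trial of Step 2.

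Otherwise the bisection ends with a value $\mu^-$ at which Solve has failed. Lemma 3.2 and (3.1) give
$$\rho(y(\mu^-),y^k)>\log(1+\delta)>0.99\,\delta .$$
By (2.7), $\rho(y^k,y(\mu_k))\le0.01\,\delta$. By (2.6) and the stopping rule,
$$\rho(y(\mu^-),y(\mu^+))\le\bar pB(\mu^-)^{10}\,\frac{\mu^+-\mu^-}{\mu^-}\le B(\mu^-)^{-4}\le0.01\,\delta .$$
Hence $\rho(y(\mu^+),y(\mu_k))\ge0.97\,\delta$. In particular $\mu^+<\mu_k$, and (b) holds.

In Step 2, $B(\mu^-)\le B(\mu_k)/(1-\delta)$. So there are $O(\log B(\mu_k))$ trials, each with $O(n\log B(\mu_k))$ sweeps. In Step 1,
$$m(\hat\mu,\eta_j)\le1+(n+23)\,2^j\,\frac{\log B(\hat\mu)}{\log(1/\hat\mu)}. \tag{3.3}$$
The sum over $j$ is $O(n\log B(\hat\mu))=O(\omega n\log B(\mu_k))$. □

## 4 Global Convergence and the Iteration Bound

For $0<\varepsilon<1$, let $N(\varepsilon)$ be the first index $k$ with $\mu_k\le\varepsilon$.

**Theorem 4.1** *Let $M$ be a $P_0$ matrix, and let $q,d,x^0\in\Re^n$ and $p>0$ be arbitrary. Then $\mu_k\downarrow0$ and*
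$$N(\varepsilon)\le1+104\,\ell(\varepsilon).$$
*Each of these iterations takes $O(n^5\log^2(\Lambda/\varepsilon))$ operations, with a constant depending only on $p$ and $\omega$.*

**Proof.** In case (a) of Lemma 3.4, the first term of (2.9) grows by at least $n\bar p\theta=\delta$. In case (b), the integral grows by at least $0.97\,\delta$. Therefore
$$\ell(\mu_k)\ge0.97\,\delta k\ge k/104. \tag{4.1}$$
Since $\ell(\varepsilon)$ is finite for every $\varepsilon>0$, we get $\mu_k\to0$. Applying (4.1) with $k=N(\varepsilon)-1$ gives the bound on $N(\varepsilon)$. The cost follows from Lemma 3.4 and $\log B(\varepsilon)\le n\bar p\log(\Lambda/\varepsilon)$. □

The algorithm is also within a polynomial factor of any method that tracks the trajectory closely by line segments. This comparison is modelled on the straight-line complexity of [1].

**Corollary 4.2** *Let $\tilde y:[\varepsilon,1]\to\Re^n_{++}$ be continuous and piecewise affine with $m$ pieces, and suppose $\rho(\tilde y(\mu),y(\mu))\le\delta/4$ on $[\varepsilon,1]$. Then $N(\varepsilon)=O(m\,n^2\bar p\log(\Lambda/\varepsilon))$.*

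**Proof.** Disregard the last iteration. At most $\theta^{-1}\log(1/\varepsilon)$ of the others are of type (a). During each iteration of type (b), $\tilde y$ moves a $\rho$-distance of at least $0.47\,\delta$. Each $\log\tilde y_i$ is monotone on each piece. By (2.6), the total $\rho$-length of $\tilde y$ is therefore at most $mn(7\log B(\varepsilon)+\delta/2)$. □

Condition 2.1 of [9] involves a constant $\hat t>0$. It requires that, for some $\bar\mu\in(0,1]$, the pairs $(u,v)>0$ satisfying
$$\max_iu_iv_i\le\mu,\qquad\|v-M(u+\mu d/2)-q-\mu^pu\|_\infty\le\hat t\mu \tag{4.2}$$
for some $\mu\in(0,\bar\mu]$ form a bounded set. The proof of [9, Lemma 4.1] uses it with a sufficiently large $\hat t$. It holds when $\mathcal S$ is nonempty and bounded [9, Proposition 2.2].

**Theorem 4.3** *The iterates satisfy*
$$\|\Phi(z^k)-\mu_kd\|\le(1+\|r\|)\mu_k,\qquad\|\min\{x^k,s^k\}\|\le\Lambda\mu_k+\mu_k^p\|x^k\| .$$
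*If the trajectory is bounded, then so is $\{(x^k,s^k)\}$, and its accumulation points lie in $\mathcal S$. The trajectory is bounded if Condition 2.1 of [9] holds with some $\hat t>\|d\|_\infty/2$.*

**Proof.** By (2.2), $\Phi(\mu_k,x^k,s^k-H(\mu_k,y^k))=2c(\mu_k)$. Since $|\partial\phi/\partial b|\le2$ and $y^k$ is accurate, $\|\Phi(z^k)-2c(\mu_k)\|\le\mu_k$. This gives the first inequality. The second follows from
$$|\phi(\mu,a,b)-2\min\{a,b+\mu^pa\}|\le2\mu. \tag{4.3}$$
The assertion on accumulation points now follows from (2.7) and $\mu_k\to0$.

Finally, take $u=y(\mu)$ and $v=\mu^2/y(\mu)$. The vector in (4.2) equals $\mu^2Mr/2+(\mu^p-1)c(\mu)$, whose maximum norm is at most $\mu\|d\|_\infty/2+O(\mu^2)$. So (4.2) holds for all small $\mu$. □

## 5 Rates of Convergence for the $P_0$-LCP

We bound the length by counting how often the trajectory crosses a coordinate hyperplane. Bézout's theorem was used in a similar way for linear programming in [5].

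**Lemma 5.1** *For each $i$ there are a set $E$ of at most $16^n$ real numbers and real polynomials $P_\xi$ $(\xi\in E)$, not all zero, such that*
$$\sum_{\xi\in E}P_\xi(y_i(\mu))\,\mu^\xi=0\qquad\text{on }(0,1]. \tag{5.1}$$

**Proof.** Replace $\mu^p$ in (2.2) by an independent variable $\nu$. The $n$ equations $y_jH_j=0$ are then polynomial in $(y,\mu,\nu)$, of degree at most $4$. Their Jacobian in $y$ is nonsingular at $(y^0,1,1)$. Near this point, their complex zero set is the graph of a holomorphic function of $(\mu,\nu)$.

This graph lies in a two-dimensional irreducible component $V$ of the zero set. By the Bézout inequality [7], the degrees of the components sum to at most $4^n$, and linear projections do not increase degree. The closure of the projection of $V$ to the coordinates $(y_i,\mu,\nu)$ is therefore the zero set of an irreducible polynomial $Q(X,\mu,\nu)$ of degree at most $4^n$. It involves $X$, since $(\mu,\nu)$ ranges over an open set.

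By irreducibility, the coefficients of the powers of $X$ have no common factor. So they have only finitely many common zeros $(\mu,\nu)$, and $Q(X,\mu,\mu^p)$ is not identically zero. On the other hand, $Q(y_i(\mu),\mu,\mu^p)$ vanishes near $\mu=1$, and hence on $(0,1]$ by analyticity.

Collect equal powers of $\mu$, and take a nonzero real or imaginary part. There are at most $(4^n+1)(4^n+2)/2\le16^n$ powers. □

**Theorem 5.2** *Let $M$ be a $P_0$ matrix, and let $q,d,x^0$ and $p>0$ be arbitrary. Put $\Gamma:=n(p+2)2^{n-1}$ if $p$ is an integer, and $\Gamma:=16^n$ otherwise. Then $\ell(\varepsilon)\le8n^2\bar p\,\Gamma\log(\Lambda/\varepsilon)$, and*
$$\mu_k\le\Lambda\exp\Big(-\frac{k}{832\,n^2\bar p\,\Gamma}\Big)\qquad\text{for all }k\ge0 .$$

**Proof.** We claim that, for all but finitely many $X$, the equation $y_i(\mu)=X$ has at most $\Gamma$ solutions.

Suppose $X$ is not a common root of the $P_\xi$. Then $\sum_\xi P_\xi(X)\mu^\xi$ is a nontrivial combination of at most $16^n$ real powers of $\mu$. By Rolle's theorem it has fewer than $16^n$ positive zeros.

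Now let $p$ be an integer. We may assume that $y_i$ is not constant. Substitute $y_i=X$ into the $n$ equations $y_jH_j=0$. They have degree at most $2$ in the remaining $n-1$ coordinates of $y$, and degree at most $p+2$ in $\mu$. Near a point of the trajectory, the complex zero set of the original system is the holomorphic continuation of the trajectory. Hence each solution of $y_i(\mu)=X$ gives an isolated zero of the substituted system. The multihomogeneous Bézout theorem [13] bounds the number of isolated zeros by the coefficient of $a^{n-1}b$ in $(2a+(p+2)b)^n$, which is $\Gamma$. This proves the claim.

The total variation of $\log y_i$ on $[\varepsilon,1]$ is the integral, over its range, of the number of preimages. By (2.6), the range has length at most $7\log B(\varepsilon)$. Thus
$$\ell(\varepsilon)\le(1+7n\Gamma)\log B(\varepsilon)\le8n^2\bar p\,\Gamma\log(\Lambda/\varepsilon).$$
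Take $\varepsilon=\mu_k$ and apply (4.1). □

For fixed integer $p$, this length estimate is sharp up to a polynomial factor in $n$. The construction is a repeated folding, in the spirit of the exponential pivoting examples of [14]. Let
$$\mathcal N(\beta):=\{(\mu,x,s):\ 0<\mu\le1,\ s=Mx+q,\ \|\Phi(\mu,x,s)\|\le\beta\mu\}.$$

**Proposition 5.3** *Let $n\ge2$, $p>0$, $\beta\ge2$ and $\varepsilon:=1/(30\beta)$. There is an instance with a triangular $P$ matrix, $d=r=0$ and $\log(\Lambda/\varepsilon)=O(n+\log\beta)$ for which $\ell(\varepsilon)\ge2^{n-2}$. In this instance, every polygonal line contained in $\mathcal N(\beta)$ that joins $z^0$ to a point with $\mu\le\varepsilon$ has at least $2^{n-2}$ segments.*

**Proof.** Put $W:=1000\beta$. Define $(Mx+q)_i:=99x_i-f_i(x)$, where
$$f_1:=0,\qquad f_2:=W(30x_1-2),\qquad f_{i+1}:=4(198x_i-f_i)-2W\quad(2\le i<n).$$
The matrix $M$ is lower triangular with diagonal $99$, and all data are $O(4^n\beta)$. Define $x^0>0$ recursively by $x_i(100x_i-f_i)=1$. Then $r=0$, $x_1^0=1/10$ and $f_2(x^0)=W$.

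On $\mathcal N(\beta)$, inequality (4.3) shows that $h_i:=\min\{x_i,(99+\mu^p)x_i-f_i\}$ satisfies $|h_i|\le\beta\mu$. Since $x_i=\max\{h_i,(f_i+h_i)/(99+\mu^p)\}$, we obtain $|x_1|\le\beta\mu$ and
$$|99x_i-\max\{f_i,0\}|\le99\beta+|f_i|/100 .$$
Consequently, $f_2\le-W$ when $\mu\le\varepsilon$. Moreover, for $2\le i<n$,
$$\big|f_{i+1}-(4|f_i|-2W)\big|\le0.8\,W+0.08\,|f_i| .$$
So $f_i=0$ implies $f_{i+1}\le-W$, and $|f_i|\ge W$ implies $f_{i+1}\ge W$.

Consider any curve in $\mathcal N(\beta)$ from $z^0$ to a point with $\mu\le\varepsilon$. Suppose $f_i$ passes $m$ times between the ranges $[W,\infty)$ and $(-\infty,-W]$. It vanishes during each passage, so $f_{i+1}$ makes at least $2m$ passages. Hence $f_n$ makes at least $2^{n-2}$. An affine function makes at most one passage per segment, which proves the second assertion.

The trajectory is such a curve, and on it $(99+\mu^p)y_n-f_n=\mu^2/y_n$. Thus $y_n\ge20$ when $f_n\ge W$, and $y_n\le1/W$ when $f_n\le-W$. Each passage adds more than $1$ to the length. □

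We turn to the local rate. The predictor exploits the fact that the trajectory is asymptotically straight in logarithmic coordinates, as in the end games of polynomial continuation [10]. The next lemma is the classical Newton polygon argument, with real exponents.

**Lemma 5.4** *Let $f$ be real analytic on $(0,1]$ and not identically zero. Suppose $\sum_ja_j(\mu)f(\mu)^j=0$, where the sum is finite and the $a_j$ are finite real combinations of real powers of $\mu$, not all zero. Then, as $\mu\downarrow0$,*
$$f(\mu)=A\mu^\alpha(1+O(\mu^\gamma))\qquad\text{for some }A\ne0,\ \alpha\in\Re,\ \gamma>0.$$

**Proof.** Discard the coefficients that vanish identically. By analyticity we may divide by a power of $f$ and assume $a_0\not\equiv0$. Then $f(\mu)\ne0$ for small $\mu$. Write $a_j=A_j\mu^{\xi_j}(1+O(\mu^{\gamma_0}))$ with $A_j\ne0$ and $\gamma_0>0$.

The two largest terms of a vanishing sum have comparable moduli. So there is a constant $C$ such that, for each small $\mu$, we have $C^{-1}\le|f|\mu^{-\alpha}\le C$ for one of the finitely many numbers $\alpha=(\xi_j-\xi_l)/(l-j)$. By continuity, the same $\alpha$ serves for all small $\mu$.

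Put $u:=f\mu^{-\alpha}$, and divide the equation by the lowest power of $\mu$ that occurs. This gives $P(u(\mu))=O(\mu^{\gamma_1})$ for a nonzero polynomial $P$ and some $\gamma_1>0$. Hence $u(\mu)$ lies within $O(\mu^{\gamma_1/\deg P})$ of a root of $P$. By continuity it is always the same root $A$, and $A$ is real and nonzero. □

**Theorem 5.5** *Let $M$ be a $P_0$ matrix, and let $q,d,x^0$, $p>0$ and $\omega>1$ be arbitrary.*

*(i) For all large $k$, the predictor succeeds and $\mu_{k+1}=\mu_k^\omega$. The number of sweeps per iteration is bounded along the run, and there is $C^*<1$ with $\mu_{k+1}\le C^*\mu_k$ for all $k$. These constants may depend on the instance.*

*(ii) If the trajectory is bounded, then $x(\mu)$ has a limit $x^*$ as $\mu\downarrow0$, and $(x^*,Mx^*+q)\in\mathcal S$. The iterates converge to $z^*:=(0,x^*,Mx^*+q)$, and*
$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^\omega).$$

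*(iii) If the trajectory is unbounded, then $\|x^k\|\to\infty$.*

**Proof.** By Lemmas 5.1 and 5.4, there are $b,\alpha\in\Re^n$ and $\gamma\in(0,1]$ with
$$\log y(\mu)=b+\alpha\log\mu+O(\mu^\gamma). \tag{5.2}$$
By (2.7), the same expansion holds for $\log y^k$ with $\mu=\mu_k$.

(i) If iteration $k-1$ is of type (b), then
$$0.97\,\delta\le\|\alpha\|_1\log(\mu_{k-1}/\mu_k)+O(\mu_{k-1}^\gamma).$$
If it is of type (a), then $\log(\mu_{k-1}/\mu_k)\ge\theta$. So this logarithm is bounded away from zero, and $\sigma=O(\log(1/\hat\mu))$.

For large $k$ we have $\hat\mu=\mu_k^\omega$ and $\mu_k\ge\mu_{k-1}^\omega$, so $\mu_{k-1}\le\hat\mu^{1/\omega^2}$. The extrapolation in Step 1 is exact for affine functions of $\log\mu$. Hence (5.2) gives
$$\rho(\hat y,y(\hat\mu))=O\big((1+\sigma)\mu_{k-1}^\gamma\big)=O\big(\hat\mu^{\gamma/\omega^2}\log(1/\hat\mu)\big).$$
Fix $j$ with $2^{-j}<\gamma/\omega^2$. For large $k$, this $j$ is in the range tried in Step 1, and $y(\hat\mu)\in U(\hat y,\eta_j)$ by (3.1). By Lemma 3.2, Step 1 succeeds at index $j$ or earlier.

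Since $\log B(\hat\mu)/\log(1/\hat\mu)\to n\bar p$, inequality (3.3) bounds the number of sweeps. The ratios $\mu_{k+1}/\mu_k$ are less than $1$ and tend to $0$, so their supremum is less than $1$.

(ii) Boundedness means $\alpha\ge0$ in (5.2). Hence $x(\mu)$ converges. By (2.7) and Theorem 4.3, $z^k\to z^*$ and the limit is a solution.

Substituting $y_i=f-c_i(\mu)+x_i^*$ into (5.1) leaves the leading coefficient unchanged. So Lemma 5.4 applies to $f=x_i(\mu)-x_i^*$, unless this function vanishes identically. Therefore $\mu+\|x(\mu)-x^*\|$ lies between positive multiples of $\mu^{\alpha_*}$ for some $\alpha_*\in(0,1]$. By (2.7), $\|x^k-x(\mu_k)\|=o(\mu_k)$. Thus $\|z^k-z^*\|$ lies between positive multiples of $\mu_k^{\alpha_*}$, and (i) gives the stated order.

(iii) Here some $\alpha_i$ is negative, so $y_i^k\to\infty$. □

Part (i) gives, for Algorithm 3.3, the conclusions of Theorems 5.2, 5.5 and 6.5 of [9] when $\omega\ge2$. It holds for all $p>0$, and the $P_0$ property is its only hypothesis.

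## 6 Rates of Convergence for the $P_*$-LCP

For $P_*$ matrices we can verify boundedness and obtain a polynomial estimate of the length. The definition of $P_*(\kappa)$ immediately gives the following implication, for $a_i,b_i\ge0$:
$$v_i(Mv)_i\le a_i-b_i\ \text{ for all }i\quad\Longrightarrow\quad\sum_ib_i\le(1+4\kappa)\sum_ia_i. \tag{6.1}$$
That solvability suffices for boundedness in this class is an idea of Zhao and Li [19].

**Theorem 6.1** *Let $M\in P_*(\kappa)$ and $(\bar x,\bar s)\in\mathcal S$. Put $g_0:=(1+\|M\|)(\|d\|+\|r\|)/2$ and $R:=\sqrt n+\|\bar x\|+g_0$.*

*(i) If $p\le1$, or if $p\le2$ and $d=0$, then the trajectory is bounded. Hence the iterates converge to a solution with Q-order $\omega$.*

*(ii) If $p=2$ and $d=0$, then $N(\varepsilon)\le1+624\,(1+4\kappa)\sqrt n\,R\log(1/\varepsilon)$.*

**Proof.** (i) Put $\nu:=\mu^p$. In both cases $\mu^2\le\nu$ and $\|g(\mu)\|\le g_0\nu$. For $v:=y(\mu)-\bar x$ we have
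$$Mv=\mu^2/y-\bar s-\nu v-\nu\bar x-g .$$
Complementarity gives $v_i(\mu^2/y_i-\bar s_i)\le\mu^2$. Hence
$$v_i(Mv)_i\le\nu\big[1+\tfrac12(\bar x_i+g_i/\nu)^2-\tfrac12v_i^2\big].$$
By (6.1), $\|v\|^2\le2(1+4\kappa)R^2$. Now apply Theorem 5.5.

(ii) Let a dot denote $\mu\,d/d\mu$, and put $a:=\dot y/y$ and $h:=y+\dot g/(2\mu^2)$. Differentiating $H(\mu,y(\mu))=0$ gives
$$\dot y_i(M\dot y)_i=\mu^2\big[2a_i-a_i^2-\dot y_i^2-2\dot y_ih_i\big]\le\mu^2\big[1+h_i^2-(a_i-1)^2\big].$$
Here $\dot g=\mu^2(M+(2\mu^2-1)I)r$, so $\|h\|\le\|v\|+\|\bar x\|+g_0$. By (6.1) and part (i),
$$\|a-e\|\le\sqrt{1+4\kappa}\,(\sqrt n+\|h\|)\le2.5\,(1+4\kappa)R .$$
Therefore
$$\ell(\varepsilon)\le\big(3n+2.5(1+4\kappa)\sqrt nR\big)\log(1/\varepsilon)\le6(1+4\kappa)\sqrt nR\log(1/\varepsilon),$$
and Theorem 4.1 applies. □

**Remark 6.2** Suppose that $\|M\|\le1$, that $\|q\|,\|\bar x\|\le\sqrt n$, and that $x^0=0$. Then $R\le6\sqrt n$, and part (ii) gives $O(1+(1+\kappa)n\log(1/\varepsilon))$ iterations. No interior point and no knowledge of $\kappa$ is needed. This does not improve the bound of [12] for $P_*$ matrices. It shows that the length bound recovers polynomial complexity when the handicap is small.

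## 7 Concluding Remarks

- **For $p<1$, the algorithm of [9] has to be changed.** Take $n=1$, $M=1$, $q=-1$ and $d=0$, and put $\psi(\mu,x):=(1+\mu^p)x-1$. As $\mu\to0$, the iterates of [9, Algorithm 3.1] satisfy $x\to1$ and $\psi=O(\mu)$. Both of its Newton systems give $(1+\mu^p)\Delta x+p\mu^{p-1}x\Delta\mu=O(\mu)$. The predictor therefore has $\psi(\mu,x+\Delta x)\sim p\mu^p$ and is rejected. A corrector step from $\mu$ to $(1-h)\mu$ produces
$$\psi=\mu^p[(1-h)^p-1+ph]+o(\mu^p),$$
which is $O(\mu)$ only if $h\to0$. So $\mu_{k+1}/\mu_k\to1$, although this problem is strongly monotone and strictly complementary. We make no claim about that algorithm for $1\le p<3$.

- **The uniform bounds count iterations.** An iteration contains sweeps and a line search. Their number is bounded along each run, but our instance-independent bound on it grows like $\log^2(\Lambda/\mu_k)$. We have not analysed rounding errors.

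- **The algorithm is not shown to be polynomial for all $P_0$ matrices.** Theorem 4.1 bounds the running time by the length of the trajectory times a polynomial. Proposition 5.3 shows that this length can be exponential, even for $P$ matrices. It does not give a lower bound for Algorithm 3.3 itself, whose predictor may jump over parts of the trajectory. When the trajectory is unbounded, the rates for $\mu_k$ still hold, but the iterates diverge.
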